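# Mean-Field Approximation of Exact Coarse Correlated Equilibria (CCE) in Large Stochastic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A coarse correlated equilibrium (CCE) of a mean-field game is known to induce *approximate* equilibria of the $N$-player game. This leaves open whether it is close to any *exact* equilibrium, and whether the optimal equilibrium welfare converges. We answer both questions for finite-horizon games with finitely many states and actions and Lipschitz data. Players observe either their own states or, when transitions are noisy and have full rank, the state histories of all players. We assume no monotonicity, uniqueness, or continuity of strategies.

If some mean-field CCE satisfies its incentive constraints with margin $\zeta_0>0$, the exact $N$-player outcomes lie within Hausdorff distance $\mathcal O(1/(\zeta_0\sqrt N))$ of the mean-field outcomes, and the optimal welfare converges at the same rate. The bound is tight in both $N$ and $\zeta_0$, and convergence can fail when $\zeta_0=0$. Such failure is exceptional: the outcome sets converge after almost every affine perturbation of the rewards. In the special case of decoupled transitions and local observations, the rate $\mathcal O(1/\sqrt N)$ holds for almost every perturbation without a margin assumption. We also give a linear program, independent of $N$, that yields exact and nearly optimal equilibria for all large $N$.

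## 1. Introduction

Suppose that a platform offers to plan the routes of many self-employed drivers. A driver who subscribes follows whichever plan the platform draws. A driver who declines is not shown the plan, but may watch the traffic and act freely. Which lotteries over plans keep every driver subscribed, and which of them gives the highest average income? A lottery that nobody gains by declining is called a coarse correlated equilibrium (CCE) (Moulin and Vial, 1978).

Finding the best CCE is a linear program, but its natural formulation grows at least exponentially in the number $N$ of players. Mean-field games (Huang et al., 2006; Lasry and Lions, 2007) avoid this growth by replacing the players with a continuum. When a mean-field CCE is used by $N$ players, the gain from declining is known to be small. However, it may be positive for every $N$, and an approximate equilibrium can be far from every exact one. To our knowledge, it has been open whether mean-field CCE are limits of exact CCE, and whether the optimal welfare converges. We show that the answer is negative for some games and positive for almost all, and we determine the sharp error in terms of an incentive margin.

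We treat equilibrium as feasibility in a constrained control problem and apply the sandwich argument of Mondal et al. (2022). They compare constrained cooperative problems by tightening a constraint until the feasible sets are nested, and then bound the cost of tightening by concavity. Two obstacles arise in games. First, there is a constraint for every deviation. When players observe one another, the two models have different deviations, and the population may react discontinuously to a single player. Second, the argument needs Slater's condition, which fails even in monotone games with decoupled transitions.

### 1.1 Our Contribution

Let $\zeta_0$ be the largest margin by which a mean-field CCE can satisfy all its incentive constraints. When $\zeta_0>0$, we prove that the exact outcome sets and the optimal welfare converge at rate $\mathcal O(1/(\zeta_0\sqrt N))$ (Theorem 1). The proof traps the $N$-player equilibria between a tightened and a relaxed mean-field problem. The main step converts arbitrary closed-loop play into a random mean-field flow that reveals nothing beyond what the players can already observe.

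We then remove the margin assumption for almost every game (Theorem 2). Whenever the mean-field CCE is not unique, an arbitrarily small coordination reward creates a positive margin. Consequently, almost every game has either a positive margin or a unique CCE, and convergence holds in both cases.

Theorem 3 improves these results for decoupled transitions. Theorem 4 computes exact equilibria by linear programming. Theorem 5 matches the bound of Theorem 1 and gives a game in which convergence fails.

### 1.2 Related Works

**Correlation in Mean-Field Games:** The closest works are Campi and Fischer (2022) and Muller et al. (2022). The former identify limits of correlated equilibria in strategies that depend on a player's own state, and construct approximate equilibria in the converse direction. The latter obtain $\mathcal O(1/\sqrt N)$-approximate equilibria from mean-field CCE. Approximate equilibria have also been constructed for progressive deviations (Bonesini et al., 2025) and in continuous time (Campi et al., 2024). Campi et al. (2026) study optimal mean-field CCE by linear programming. Our approximating equilibria are exact, and our bounds hold in both directions and allow closed-loop strategies.

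**Convergence of Nash Equilibria:** Closed-loop rates are known under monotonicity (Cardaliaguet et al., 2019). Lacker (2020) characterizes limits without uniqueness. Appendix A.4 uses a quantitative, discrete-time version of his likelihood-weighted empirical measure. Some mean-field equilibria are not limits of exact Nash equilibria (Cecchin et al., 2019; Nutz et al., 2020).

**Strict Equilibria and Genericity:** The duality between strict CCE and the Minty condition, used in Appendix C, appears in Anagnostides et al. (2025). The parametrization in that appendix follows the idea of the structure theorem of Kohlberg and Mertens (1986).

## 2. Model for the $N$-Player Game

Fix a horizon $T\ge1$ and finite state and action spaces $\mathcal X,\mathcal U$. We write $\mathcal P(\cdot)$ for the set of probability distributions, $|\cdot|$ for the $\ell_1$ norm, and $x_{0:t}=(x_0,\dots,x_t)$.

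Player $i$ has state $x_t^i$ and, for $t<T$, takes action $u_t^i$. The joint state is $\boldsymbol x_t$. Let
$$\nu_t^N=\frac1N\sum_{i=1}^N\delta_{(x_t^i,u_t^i)},$$
and let $\mu_t^N$ be the empirical state distribution. Initial states are independent with law $\mu_0$. Player $i$ receives the reward $r_t(x_t^i,u_t^i,\nu_t^N)$. Given the past, the next states are independent, with $x_{t+1}^i\sim P_t(x_t^i,u_t^i,\mu_t^N)$.

We consider two information regimes.

- In the **local** regime, a strategy $s$ chooses $u_t^i=s_t(x^i_{0:t})$.
- In the **closed-loop** regime, it chooses $u_t^i=s_t(\boldsymbol x_{0:t})$.

The maps $s_t$ are arbitrary. A *device* $\sigma$ is a distribution over strategy profiles, not necessarily symmetric. Let $V_i(\sigma)$ be the expected total reward of player $i$ when everyone follows the drawn profile. Let $V_i(s;\sigma)$ be that reward when player $i$ instead uses $s$, chosen without seeing the draw. The *exploitability* of $\sigma$ is
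$$\mathcal E_N(\sigma)=\max_i\max_s\,[V_i(s;\sigma)-V_i(\sigma)].$$
It may be negative. The device is an *exact CCE* if $\mathcal E_N(\sigma)\le0$. One always exists, because a finite game has a mixed Nash equilibrium.

The *outcome* $O_N(\sigma)$ is the law of $\nu^N=(\nu_t^N)_{t<T}$. Let $\mathcal C_N$ be the set of outcomes of exact CCE. The average payoff, or *welfare*, is $\mathbb E\,W(\nu^N)$, where
$$W(\nu)=\sum_{t<T}\sum_{x,u}r_t(x,u,\nu_t)\nu_t(x,u).$$
The optimal equilibrium problem is
$$W_N^*=\max_\sigma\ \mathbb E\,W(\nu^N)\quad\text{subject to: }\mathcal E_N(\sigma)\le0.\tag{CCE}$$

## 3. Model for the Mean-Field Game

For $\nu_t\in\mathcal P(\mathcal X\times\mathcal U)$ with state marginal $\mu_t$, define
$$P_t^{\rm MF}(\nu_t)=\sum_{x,u}P_t(x,u,\mu_t)\nu_t(x,u).$$
A *flow* is a sequence $\nu=(\nu_t)_{t<T}$ with initial state marginal $\mu_0$ and $\mu_{t+1}=P_t^{\rm MF}(\nu_t)$. The set $\mathcal K$ of flows is compact. A flow is generated by the policy $\pi_t^\nu(u|x)=\nu_t(x,u)/\mu_t(x)$, taken to be uniform when $\mu_t(x)=0$.

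A mean-field device is a law $\rho\in\mathcal P(\mathcal K)$. A *deviation* $\beta$ chooses the action $\beta_t(h,\nu_{0:t-1})$, where $h\in\mathcal X^{t+1}$ is the deviator's state history. In the closed-loop regime, $\beta_t$ is any Borel map. In the local regime, it depends only on $h$. Against a flow $\nu$, the history has law $q_t$, where
$$q_0=\mu_0,\qquad q_{t+1}(h,x')=q_t(h)\,P_t\big(h_t,\beta_t(h,\nu_{0:t-1}),\mu_t\big)(x').\tag{1}$$
The deviator's payoff and the exploitability are
$$J(\beta,\nu)=\sum_{t<T}\sum_hq_t(h)\,r_t\big(h_t,\beta_t(h,\nu_{0:t-1}),\nu_t\big),$$
$$\mathcal E_\infty(\rho)=\sup_\beta\int[J(\beta,\nu)-W(\nu)]\,\rho(d\nu).$$
The set of mean-field CCE is $\mathcal C_\infty=\{\rho:\mathcal E_\infty(\rho)\le0\}$. Its point masses are the mean-field Nash equilibria. The limiting problem is
$$W_\infty^*=\max_\rho\int W\,d\rho\quad\text{subject to: }\mathcal E_\infty(\rho)\le0.\tag{MF-CCE}$$

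Each $\rho$ defines an $N$-player device $\sigma_N[\rho]$ as follows. Draw $\nu\sim\rho$. Independently for each $(i,t,x)$, draw an action from $\pi^\nu_t(\cdot|x)$. Player $i$ takes this action if in state $x$ at time $t$.

## 4. Main Result: Approximation of Exact CCE via Mean-Field CCE

Our first assumption concerns the rewards and transitions.

**Assumption 1.** There are $M,L>0$ such that, for all arguments, $|r_t|\le M$ and
$$|r_t(x,u,\nu)-r_t(x,u,\nu')|\le L|\nu-\nu'|,\qquad |P_t(x,u,\mu)-P_t(x,u,\mu')|\le L|\mu-\mu'|.$$

The second is imposed **only in the closed-loop regime**.

**Assumption 2.** There is $\kappa\in(0,1]$ such that, for all $t,x,\mu$:

(a) $P_t(x,u,\mu)(x')\ge\kappa$ for all $u,x'$;

(b) $\big|\sum_ua(u)P_t(x,u,\mu)\big|\ge\kappa|a|$ for all $a\in\mathbb R^{\mathcal U}$.

Part (a) prevents a single deviation from being detected with certainty. Part (b) allows aggregate behavior to be inferred from transitions. It is a version of the individual full rank condition of Fudenberg et al. (1994).

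These assumptions are in force throughout. Unless stated otherwise, results hold in both regimes, and constants $C,C_1,C_2$ depend only on $T,|\mathcal X|,|\mathcal U|,M,L$ and, in the closed-loop regime, $\kappa$.

Let $d$ be the 1-Wasserstein distance associated with $\|\nu-\nu'\|=\max_t|\nu_t-\nu'_t|$, and let $d_H$ be the corresponding Hausdorff distance. Note that $d\le2$ and that $W$ is $T(M+L)$-Lipschitz. Define the *margin*
$$\zeta_0=-\min_\rho\mathcal E_\infty(\rho).$$
Lemma 4 in Appendix B shows that a minimizer $\rho^\circ$ exists and that $\zeta_0\ge0$. Clearly $\zeta_0\le2MT$. Finally, put $G=C_1/\sqrt N$, with $C_1$ as in Lemma 2 below.

**Lemma 1.** *Suppose $G\le\zeta_0$, and let $\lambda=G/\zeta_0$.*

*(a) For every $\rho\in\mathcal C_\infty$, the device $\sigma_N[(1-\lambda)\rho+\lambda\rho^\circ]$ is an exact CCE. Its outcome is within $G+2\lambda$ of $\rho$.*

*(b) The outcome of every exact CCE is within $G+2\lambda$ of $\mathcal C_\infty$.*

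Thus one correction, used with probability $G/\zeta_0$, makes every mean-field CCE exact. This gives the following estimate.

**Theorem 1.** *If $\zeta_0>0$, then for every $N$,*
$$d_H(\mathcal C_N,\mathcal C_\infty)\le G+\frac{2G}{\zeta_0},\qquad |W_N^*-W_\infty^*|\le T(M+L)\Big(G+\frac{2G}{\zeta_0}\Big).$$

For example, $\zeta_0>0$ if there are two mean-field Nash equilibria and no single deviation is a best response to both. Their equal mixture has negative exploitability, since only finitely many deviations differ on its support.

To treat arbitrary games, consider parameters $p=(\theta,c)\in\mathbb R^T\times\mathbb R^{T|\mathcal X||\mathcal U|}$ and rewards
$$r_t^p(x,u,\nu)=r_t(x,u,\nu)+\theta_t\nu(x,u)+c_t(x,u).\tag{2}$$

**Theorem 2.** *For every game, there is a nowhere dense, Lebesgue-null set $B$ such that, for $p\notin B$, the game with rewards $r^p$ satisfies one of the following.*

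*(a) Its margin is positive, so Theorem 1 applies.*

*(b) Its only mean-field CCE is a point mass.*

*In both cases, $d_H(\mathcal C_N,\mathcal C_\infty)\to0$ and $W_N^*\to W_\infty^*$.*

In particular, the rate $N^{-1/2}$ holds for almost every game that has more than one mean-field equilibrium. Both theorems are proved in Appendix B.

## 5. Proof of Lemma 1

The argument rests on the following comparison, proved in Appendix A.

**Lemma 2.** *There is a constant $C_1$ such that the following hold with $G=C_1/\sqrt N$.*

*(a) Every mean-field device $\rho$ satisfies*
$$\mathcal E_N(\sigma_N[\rho])\le\mathcal E_\infty(\rho)+G,\qquad d(O_N(\sigma_N[\rho]),\rho)\le G.$$

*(b) For every $N$-player device $\sigma$, there is a mean-field device $\rho$ with*
$$\mathcal E_\infty(\rho)\le\mathcal E_N(\sigma)+G,\qquad d(O_N(\sigma),\rho)\le G.$$

We compare three feasibility problems.

- Problem 0: $\mathcal E_N(\sigma)\le0$, which defines the exact CCE.
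- Problem 1: $\mathcal E_\infty(\rho)\le-G$.
- Problem 2: $\mathcal E_\infty(\rho)\le G$.

Lemma 2 maps solutions of Problem 1 to solutions of Problem 0, and solutions of Problem 0 to solutions of Problem 2. Each map moves the outcome by at most $G$.

To close the sandwich, write $\rho^\lambda=(1-\lambda)\rho+\lambda\rho^\circ$. The function $\mathcal E_\infty$ is convex, being a supremum of linear functions. Hence
$$\mathcal E_\infty(\rho^\lambda)\le(1-\lambda)\mathcal E_\infty(\rho)-\lambda\zeta_0,\qquad d(\rho^\lambda,\rho)\le2\lambda.\tag{3}$$
Take $\lambda=G/\zeta_0$. If $\rho\in\mathcal C_\infty$, then $\rho^\lambda$ solves Problem 1, which proves (a). If $\rho$ solves Problem 2, then $\rho^\lambda\in\mathcal C_\infty$, which proves (b). ∎

## 6. Improvement of the Approximation in a Special Case

Theorem 2 gives no rate when the margin is zero. We obtain one under the following restriction.

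**Assumption 3.** The regime is local, and $P_t(x,u,\mu)$ does not depend on $\mu$.

The players still interact through their rewards.

**Theorem 3.** *Let Assumption 3 hold.*

*(a) For almost every $p$, there is $K(p)<\infty$ such that the game with rewards $r^p$ satisfies*
$$d_H(\mathcal C_N,\mathcal C_\infty)\le K(p)/\sqrt N\quad\text{for all }N.$$

*(b) If each $r_t(x,u,\cdot)$ has an $L$-Lipschitz gradient and $\zeta_0>0$, then $|W_N^*-W_\infty^*|\le C/(\zeta_0N)$.*

The proof is in Appendix C. Section 8 shows that (b) fails in the closed-loop regime, even for affine rewards.

## 7. Linear Program to Compute an Exact CCE

Fix $\eta>0$ and a finite $\eta$-net of $\mathcal P(\mathcal U)$. Let $\mathcal K_\eta$ be the finite set of flows generated by policies with values in this net. Consider
$$\max_{\rho\in\mathcal P(\mathcal K_\eta)}\int W\,d\rho\quad\text{subject to: }\int[J(\beta,\cdot)-W]\,d\rho\le-\eta\ \text{ for all }\beta.\tag{LP}$$
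Only finitely many deviations differ on $\mathcal K_\eta$. This is therefore a finite linear program, and it does not involve $N$.

**Theorem 4.** *There is $C$ such that (LP) is feasible whenever $C\eta\le\zeta_0$. In that case, if $\rho_\eta$ is an optimizer and $N\ge(C_1/\eta)^2$, then $\sigma_N[\rho_\eta]$ is an exact CCE with welfare at least $W_N^*-C\eta/\zeta_0$.*

The same finite lottery thus serves all sufficiently large populations. The proof is in Appendix D.

## 8. Tightness of the Bounds

Take $T=1$ and $\mathcal X=\mathcal U=\{-1,0,1\}$. Let $\mu_0$ be uniform and $P_0(x,u,\mu)=\frac12\delta_u+\frac12\mu_0$. Write $y,a,b$ for the means of $x,u,|u|$ under $\nu$. For $\zeta\in[0,\frac12]$, set
$$r_0(x,u,\nu)=1-b+\zeta ua+g(u,y),$$
where $g(u,y)=uy$ in the closed-loop regime and $g(u,y)=|u||y|$ in the local regime. Assumptions 1 and 2 hold with $M=L=3$ and $\kappa=1/6$.

**Theorem 5.** *These games have margin $\zeta_0=\zeta$. For $N\ge72$,*
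$$W_\infty^*-W_N^*\ge\frac1{68}\min\Big\{1,\frac1{\zeta\sqrt N}\Big\}-\frac1N,$$
*where the minimum equals $1$ if $\zeta=0$.*

Hence Theorem 1 is sharp jointly in $N$ and $\zeta_0$. The case $\zeta=0$ shows that the exceptional set in Theorem 2 cannot be omitted. The proof is in Appendix E.

## 9. Conclusions

For almost every game in our model, the mean-field CCE are precisely the limits of exact $N$-player CCE. With a positive margin, the worst-case error has order $\min\{1,1/(\zeta_0\sqrt N)\}$. We prove no rate for zero-margin games outside the setting of Section 6, and our constants may grow exponentially in $T$. Infinite horizons, and correlated equilibria in which a player deviates after seeing the recommendation, remain to be studied.

## Appendix A. Proof of Lemma 2

### A.1 Large-$N$ Approximation Lemma

The empirical distribution of $N$ independent variables in a set of size $k$ is within $\sqrt{k/N}$ of its mean in expected $\ell_1$ distance. This follows from the Cauchy–Schwarz inequality, because the coordinate variances sum to at most $1/N$.

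Suppose the players use independently randomized local strategies. Define independent processes $(\bar x^j,\bar u^j)$ that use the same strategies and the transitions $P_t(\cdot,\cdot,\bar\mu_t)$. Here, recursively, $\bar\mu_t$ is the state marginal of
$$\bar\nu_t=\frac1N\sum_j\mathrm{Law}(\bar x_t^j,\bar u_t^j).$$
By construction, $\bar\nu\in\mathcal K$.

**Lemma 3.** *We have $\mathbb E\|\nu^N-\bar\nu\|\le C/\sqrt N$. This remains true, with the same $\bar\nu$, if one player switches to any closed-loop strategy.*

*Proof.* Give both systems the same initial states and strategy draws. Couple each player's two transitions maximally, independently across players given the past. Let $\alpha_t$ be the expected fraction of players whose two state histories differ by time $t$, always counting the deviator as different. Then $\alpha_0\le1/N$ and
$$\mathbb E|\nu_t^N-\bar\nu_t|\le2\alpha_t+\sqrt{|\mathcal X||\mathcal U|/N},\qquad \alpha_{t+1}\le\alpha_t+L\,\mathbb E|\nu_t^N-\bar\nu_t|.$$
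Induction on $t$ proves the claim. ∎

### A.2 Proof of Part (a)

Put $\sigma=\sigma_N[\rho]$. Conditionally on the drawn flow $\nu$, Lemma 3 applies with $\bar\nu=\nu$. This proves the distance bound. By symmetry, it also gives
$$V_i(\sigma)=\mathbb E\,W(\nu^N)\ge\int W\,d\rho-C/\sqrt N.\tag{4}$$

Let player 1 deviate to $s$. A mean-field deviator can imitate $s$ by simulating $N-1$ other players, starting independently from $\mu_0$. At time $t$, it applies $s_t$ to its own history and the simulated histories. At time $t+1$, it knows $\nu_t$. It can therefore draw the simulated time-$t$ actions from $\pi_t^\nu$, and then the next simulated states from $P_t$, evaluated at the empirical distribution of all $N$ time-$t$ states.

Implement these draws with independent uniform variables $\xi$. For each value of $\xi$, this defines a Borel deviation $\beta^\xi$. If $s$ is local, the simulation is unused and $\beta^\xi=s$.

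Given $\nu$, the simulation has the same dynamics as the true game with player 1 deviating, except that player 1's transitions use $\mu_t$ instead of $\mu_t^N$. Couple the systems until their first disagreement. By Lemma 3, a disagreement has probability at most
$$L\sum_t\mathbb E|\mu_t^N-\mu_t|\le C/\sqrt N.$$
Replacing $\nu_t^N$ by $\nu_t$ in the rewards costs at most $C/\sqrt N$ as well. Therefore
$$V_1(s;\sigma)\le\mathbb E_\xi\int J(\beta^\xi,\nu)\,\rho(d\nu)+\frac C{\sqrt N}\le\int W\,d\rho+\mathcal E_\infty(\rho)+\frac C{\sqrt N}.$$
Together with (4) and symmetry, this proves (a).

### A.3 Proof of Part (b) in the Local Regime

For a pure profile $\boldsymbol s$, let $\bar\nu$ be the flow of Lemma 3. Let $\rho$ be the law of $\bar\nu$ when $\boldsymbol s\sim\sigma$. Lemma 3 gives $d(O_N(\sigma),\rho)\le C/\sqrt N$.

Suppose player $i$ deviates from $\boldsymbol s$ to a local $\beta$. Couple its trajectory with one that uses $\beta$ against $\bar\nu$. As in Appendix A.2, Lemma 3 yields
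$$|V_i(\beta;\boldsymbol s)-J(\beta,\bar\nu)|\le C/\sqrt N.$$
Average over $\boldsymbol s$ and $i$. Since $W$ is Lipschitz,
$$\int[J(\beta,\cdot)-W]\,d\rho\le\frac1N\sum_i[V_i(\beta;\sigma)-V_i(\sigma)]+\frac C{\sqrt N}\le\mathcal E_N(\sigma)+\frac C{\sqrt N}.$$

### A.4 Proof of Part (b) in the Closed-Loop Regime

**Step 1: A flow determined by the observed states.** Define vectors $f_t(x)\in\mathbb R^{\mathcal X}$ and a discrepancy $D_t$ by
$$f_t(x)(x')=\frac1N\#\{j:x_t^j=x,\ x_{t+1}^j=x'\},$$
$$D_t(\omega)=\sum_x\Big|f_t(x)-\sum_u\omega(x,u)P_t(x,u,\mu_t^N)\Big|.$$
Set $\hat\mu_0=\mu_0$. Let $\hat\nu_t$ minimize $D_t$ over the distributions on $\mathcal X\times\mathcal U$ with state marginal $\hat\mu_t$, and put $\hat\mu_{t+1}=P_t^{\rm MF}(\hat\nu_t)$. Fix one minimizer for each history $\boldsymbol x_{0:t+1}$. Then $\hat\nu\in\mathcal K$, and $\hat\nu_{0:t-1}$ is a function of $\boldsymbol x_{0:t}$ that does not depend on the strategy profile.

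Fix a pure profile $\boldsymbol s$, and let $\mathbb E$ denote expectation when everyone follows it. The actions $u_t^j$ and the measure $\nu_t^N$ are now functions of $\boldsymbol x_{0:t}$. Conditional independence of the transitions gives
$$\mathbb E\,D_t(\nu_t^N)\le|\mathcal X|/\sqrt N.$$

Change the state marginal of $\nu_t^N$ to $\hat\mu_t$ while keeping its conditional action laws, chosen arbitrarily at unoccupied states. This gives a competitor at distance $|\hat\mu_t-\mu_t^N|$ from $\nu_t^N$. Since $D_t$ is 1-Lipschitz, Assumption 2(b) and minimality imply
$$\kappa|\hat\nu_t-\nu_t^N|\le D_t(\hat\nu_t)+D_t(\nu_t^N)\le2D_t(\nu_t^N)+|\hat\mu_t-\mu_t^N|.$$
Also, $P_t^{\rm MF}$ is $(1+L)$-Lipschitz and $\mu_{t+1}^N=\sum_xf_t(x)$, so
$$|\hat\mu_{t+1}-\mu_{t+1}^N|\le(1+L)|\hat\nu_t-\nu_t^N|+D_t(\nu_t^N).$$
Starting from $\mathbb E|\hat\mu_0-\mu_0^N|\le\sqrt{|\mathcal X|/N}$, induction gives
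$$\mathbb E\|\hat\nu-\nu^N\|\le C/\sqrt N.\tag{5}$$

**Step 2: Transferring a deviation.** Given $\beta$, let $\tilde s^{\,i}$ be the strategy that plays
$$w_t^i=\beta_t(x_{0:t}^i,\hat\nu_{0:t-1}).$$
By Step 1, it is a closed-loop strategy that does not depend on $\boldsymbol s$. When player $i$ switches to it, the law of $\boldsymbol x_{0:t}$ has density
$$\Lambda_t^i=\prod_{k<t}\frac{P_k(x_k^i,w_k^i,\mu_k^N)(x_{k+1}^i)}{P_k(x_k^i,u_k^i,\mu_k^N)(x_{k+1}^i)}\le\kappa^{-T}$$
relative to its original law. The other players' factors cancel, because their actions remain the same functions of the state history.

Define
$$Q_t(h)=\frac1N\sum_i\Lambda_t^i\mathbf 1\{x_{0:t}^i=h\}.$$
On a fixed state history, the deviation changes $\nu_t^N$ by at most $2/N$. Hence
$$\Big|\frac1N\sum_iV_i(\tilde s^{\,i};\boldsymbol s)-\mathbb E\sum_{t<T}\sum_hQ_t(h)\,r_t\big(h_t,\beta_t(h,\hat\nu_{0:t-1}),\nu_t^N\big)\Big|\le\frac{2TL}N.\tag{6}$$

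**Step 3: Identifying $Q_t$.** Let $q_t$ solve (1) for $\beta$ and $\hat\nu$. Given $\boldsymbol x_{0:t}$, the $N$ summands of $Q_{t+1}(h,x')$ are independent and bounded by $\kappa^{-T}/N$. Their sum has conditional mean
$$Q_t(h)\,P_t\big(h_t,\beta_t(h,\hat\nu_{0:t-1}),\mu_t^N\big)(x')$$
and conditional variance at most $\kappa^{-2T}/N$. Comparing with (1),
$$\mathbb E|Q_{t+1}-q_{t+1}|\le\frac C{\sqrt N}+\mathbb E|Q_t-q_t|+L\,\mathbb E|\mu_t^N-\hat\mu_t|.$$
No continuity of $\beta$ is needed, since both recursions evaluate it at the same arguments. As $Q_0=\mu_0^N$, induction and (5) give $\mathbb E|Q_t-q_t|\le C/\sqrt N$. Substituting this and (5) into (6),
$$\mathbb E\,J(\beta,\hat\nu)\le\frac1N\sum_iV_i(\tilde s^{\,i};\boldsymbol s)+\frac C{\sqrt N}.$$

Now draw $\boldsymbol s\sim\sigma$, and let $\rho$ be the law of $\hat\nu$. Inequality (5) gives the distance bound. Together with the last display, it also gives
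$$\int[J(\beta,\cdot)-W]\,d\rho\le\frac1N\sum_i[V_i(\tilde s^{\,i};\sigma)-V_i(\sigma)]+\frac C{\sqrt N}\le\mathcal E_N(\sigma)+\frac C{\sqrt N}.$$
Taking the supremum over $\beta$ completes the proof. ∎

## Appendix B. Proofs of Theorems 1 and 2

### B.1 Auxiliary Lemma

**Lemma 4.** *The function $\mathcal E_\infty$ is lower semicontinuous on the compact set $\mathcal P(\mathcal K)$, and its minimum is at most zero. In particular, $\mathcal C_\infty$ is nonempty, compact and convex.*

*Proof.* In the local regime, $\mathcal E_\infty$ is a maximum of finitely many continuous functions.

In the closed-loop regime, let $\rho_k\to\rho$, and fix $\beta$ and $\varepsilon>0$. Each map $\nu_{0:t-1}\mapsto\beta_t(\cdot,\nu_{0:t-1})$ has finite range. The Borel sets whose boundaries are null for the law of $\nu_{0:t-1}$ under $\rho$ form an algebra that generates the Borel $\sigma$-field. Approximating the level sets within this algebra gives a deviation $\beta'$ that is locally constant $\rho$-almost everywhere and agrees with $\beta$ outside a set of measure at most $\varepsilon$. Then $J(\beta',\cdot)$ is bounded and $\rho$-almost everywhere continuous. Hence
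$$\liminf_k\mathcal E_\infty(\rho_k)\ge\int[J(\beta',\cdot)-W]\,d\rho\ge\int[J(\beta,\cdot)-W]\,d\rho-2MT\varepsilon.$$
This proves lower semicontinuity.

Finally, Lemma 2(b), applied to an exact CCE, gives $\min\mathcal E_\infty\le C_1/\sqrt N$ for every $N$. ∎

### B.2 Proof of Theorem 1

If $G\le\zeta_0$, the Hausdorff bound is Lemma 1. Otherwise it holds because both sets are nonempty and $d\le2$. The welfare bound follows from the Lipschitz continuity of $W$. ∎

### B.3 Proof of Theorem 2

Let $\mathcal E^p_\infty$ denote exploitability under the rewards (2). For every $\rho$,
$$|\mathcal E_\infty^p(\rho)-\mathcal E_\infty^{p'}(\rho)|\le4T|p-p'|_\infty.\tag{7}$$
The set $S$ of parameters with positive margin is therefore open. Let $B$ consist of the parameters outside $S$ for which alternative (b) fails.

Fix $p\in B$. Its set of mean-field CCE is nonempty and convex, so it contains some $\rho$ that is not a point mass. Let $t$ be the first time at which $\nu_t$ is not $\rho$-almost surely constant. Put
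$$m=\int\nu_t\,d\rho,\qquad v=\int|\nu_t-m|_2^2\,d\rho>0.$$
Let $e$ be the parameter direction with $\theta_t=1$, $c_t=-m$, and all other entries zero. Moving to $p+\varepsilon e$ adds $\varepsilon(\nu_t-m)(x,u)$ to the time-$t$ reward. The welfare of $\rho$ increases by
$$\varepsilon\int\langle\nu_t-m,\nu_t\rangle\,d\rho=\varepsilon v.$$

By (1), a deviator's time-$t$ state-action law depends on the flow only through $\nu_{0:t-1}$. That history is almost surely constant, and $\nu_t-m$ has mean zero. Every deviator's expected payoff is therefore unchanged. Thus
$$\mathcal E_\infty^{p+\varepsilon e}(\rho)\le-\varepsilon v\quad\text{for every }\varepsilon>0.$$
By (7), $S$ contains the open sup-norm ball of radius $\varepsilon v/(4T)$ centered at $p+\varepsilon e$.

It follows that $B\subset\partial S$, and the boundary of an open set is nowhere dense. Moreover, the ball just found occupies a fixed positive fraction of the ball of radius $\varepsilon(1+v/(4T))$ about $p$. Hence $p$ is not a density point of the closed set $S^c$. By Lebesgue's density theorem, almost every point of $S^c$ is a density point. Therefore $B$ is null.

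It remains to prove convergence when $\mathcal C_\infty=\{\rho^*\}$. Take any sequence of exact CCE $\sigma^N$. Lemma 2(b) gives devices $\rho_N$ with $\mathcal E_\infty(\rho_N)\le G$ and $d(O_N(\sigma^N),\rho_N)\le G$. By Lemma 4, every limit point of $(\rho_N)$ equals $\rho^*$. Compactness gives $O_N(\sigma^N)\to\rho^*$. The sequence was arbitrary and each $\mathcal C_N$ is nonempty, so $d_H(\mathcal C_N,\mathcal C_\infty)\to0$. Convergence of the welfare follows. ∎

## Appendix C. Proof of Theorem 3

### C.1 Payoff Approximation

Under Assumption 3, $\mathcal K$ is a convex polytope in $\mathbb R^n$, where $n=T|\mathcal X||\mathcal U|$. Put $R(\nu)=(r_t(x,u,\nu_t))_{t,x,u}$. A local strategy $\beta$ generates a flow $m^\beta\in\mathcal K$ regardless of the other players, and
$$J(\beta,\nu)=\langle R(\nu),m^\beta\rangle,\qquad W(\nu)=\langle R(\nu),\nu\rangle.$$
The flows $m^\beta$ have convex hull $\mathcal K$, by the random action tables of Section 3.

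Suppose the players use independently randomized local strategies with flows $m^i$. Then $\bar\nu=N^{-1}\sum_im^i=\mathbb E\nu^N$. Replacing one trajectory by an independent trajectory with flow $m$ changes each $\nu_t^N$ by at most $2/N$. Hence
$$\big|\text{payoff from deviating to }m-\langle\mathbb E R(\nu^N),m\rangle\big|\le2TL/N.\tag{8}$$
Taking an independent copy of player $i$'s own strategy shows that (8), with $m=m^i$, also estimates its payoff without deviation.

### C.2 Proof of Part (a)

By Theorem 1, we need only consider parameters $p=(\theta,c)$ with zero margin. Write $R^p(\nu)=R(\nu)+\Theta\nu+c$, where $\Theta$ multiplies the time-$t$ block by $\theta_t$. Zero margin means that
$$\min_\rho\max_{m\in\mathcal K}\int\langle R^p(\nu),m-\nu\rangle\,\rho(d\nu)=0.$$
The integral is continuous and affine in each of $\rho$ and $m$, and both range over compact convex sets. The minimax theorem gives $m\in\mathcal K$ satisfying the Minty condition
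$$\langle R^p(\nu),\nu-m\rangle\le0\quad\text{for all }\nu\in\mathcal K.\tag{9}$$

We first show that, for almost every such $p$, there are $m\in\mathcal K$ and $\gamma>0$ with
$$\langle R^p(\nu),\nu-m\rangle\le-\gamma|\nu-m|_2^2\quad\text{for all }\nu\in\mathcal K.\tag{10}$$
Let $m(z)$ be the Euclidean projection of $z\in\mathbb R^n$ onto $\mathcal K$. Define a locally Lipschitz map of $\mathbb R^{T+n}$ into itself by
$$\Phi(\theta,z)=\big(\theta,\ z-m(z)-R(m(z))-\Theta m(z)\big).$$
In (9), take $\nu=m+\varepsilon(\nu'-m)$, divide by $\varepsilon$, and let $\varepsilon\downarrow0$. This gives $\langle R^p(m),\nu'-m\rangle\le0$ for all $\nu'\in\mathcal K$. Thus $z=m+R^p(m)$ satisfies $m(z)=m$ and $p=\Phi(\theta,z)$.

For any $(\theta,z)$, with $p=\Phi(\theta,z)$ and $m=m(z)$, we have
$$\langle R^p(\nu),\nu-m\rangle=\langle R(\nu)-R(m)+z-m,\nu-m\rangle+\sum_t\theta_t|\nu_t-m_t|_2^2.$$
Let $A$ be the closed set of $(\theta,z)$ for which this expression is nonpositive on $\mathcal K$. It is preserved by decreasing $\theta$. Let $A_0$ be the Borel set of points of $A$ such that $(\theta+k^{-1}\mathbf 1,z)\notin A$ for every integer $k\ge1$.

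Every line parallel to $(\mathbf 1,0)$ meets $A_0$ at most once, so $A_0$ is null by Fubini's theorem. Its locally Lipschitz image $\Phi(A_0)$ is also null. A zero-margin parameter outside $\Phi(A_0)$ comes from a point of $A\setminus A_0$, and therefore satisfies (10).

Assume (10), and allow constants to depend on $p$. Any $\rho\in\mathcal C_\infty$ must withstand the mixed deviation $m$, so $\mathcal C_\infty=\{\delta_m\}$. Let $\sigma$ be an exact CCE, and let $\bar\nu$ be the mean flow of its drawn profile. Average the players' constraints against $m$ and apply (8) conditionally on the profile. With Lemma 3 and (10), we obtain
$$0\le\mathbb E\langle R^p(\nu^N),\bar\nu-m\rangle+\frac CN\le-\gamma\,\mathbb E|\bar\nu-m|_2^2+\frac C{\sqrt N}\mathbb E|\bar\nu-m|_2+\frac CN.$$
By Young's inequality, $\mathbb E|\bar\nu-m|_2^2\le C/N$. Another application of Lemma 3 gives $d(O_N(\sigma),\delta_m)\le C/\sqrt N$, as required.

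### C.3 Proof of Part (b)

In the setting of Appendix C.1, independence gives $\mathbb E|\nu^N-\bar\nu|_2^2\le T/N$. Since $\mathbb E\nu^N=\bar\nu$, Taylor's formula yields $|\mathbb ER(\nu^N)-R(\bar\nu)|\le C/N$.

By (8), the constructions in Appendices A.2 and A.3 therefore increase exploitability by at most $G'=C/N$ and change welfare by at most $G'$. If $G'\le\zeta_0$, repeat Section 5 with $\lambda=G'/\zeta_0$. Mixing changes welfare by at most $2MT\lambda$, so
$$|W_N^*-W_\infty^*|\le G'+2MTG'/\zeta_0.$$
If $G'>\zeta_0$, this inequality is trivial. The claim follows from $\zeta_0\le2MT$. ∎

## Appendix D. Proof of Theorem 4

For $\nu\in\mathcal K$, round each $\pi_t^\nu(\cdot|x)$ to the net by a fixed Borel rule, and let $\nu^\eta\in\mathcal K_\eta$ be the resulting flow. The inequalities
$$|\nu_t^\eta-\nu_t|\le|\mu_t^\eta-\mu_t|+\eta,\qquad|\mu_{t+1}^\eta-\mu_{t+1}|\le(1+L)|\nu_t^\eta-\nu_t|$$
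give $\|\nu^\eta-\nu\|\le C\eta$.

The history $\nu^\eta_{0:t-1}$ is a Borel function of $\nu_{0:t-1}$. Hence each deviation $\beta$ defines a deviation $\beta'_t(h,\nu_{0:t-1})=\beta_t(h,\nu^\eta_{0:t-1})$. By (1), $|J(\beta,\nu^\eta)-J(\beta',\nu)|\le C\eta$. Rounding a device thus increases its exploitability, and changes its welfare, by at most $C_2\eta$.

Take an optimal $\rho\in\mathcal C_\infty$, apply (3) with $\lambda=(1+C_2)\eta/\zeta_0\le1$, and round. The result is feasible for (LP) and has welfare at least $W_\infty^*-2MT\lambda-C_2\eta$.

Since $G\le\eta$, Lemma 2(a) shows that $\sigma_N[\rho_\eta]$ is exact and that its welfare is within $C\eta$ of the value of (LP). Theorem 1 and $\zeta_0\le2MT$ complete the proof. ∎

## Appendix E. Proof of Theorem 5

We always have $a^2\le|a|\le b$. On $\mathcal K$, we also have $y=0$, so
$$W=1-b+\zeta a^2\le1,\qquad\mathcal E_\infty(\rho)=\zeta\Big(\Big|\int a\,d\rho\Big|-\int a^2\,d\rho\Big).$$
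The minimum exploitability is $-\zeta$, attained by giving $a=1$ and $a=-1$ equal probability. The flow in which everyone plays $0$ is a CCE, so $W_\infty^*=1$.

In the $N$-player game, $y$ is the average of $N$ independent uniform states. Put $\tau^2=\mathbb Ey^2=2/(3N)$. Direct expansion gives $\mathbb Ey^4\le3\tau^4$, and Hölder's inequality then gives $\mathbb E|y|\ge\tau/\sqrt3$.

Take an exact CCE and let $\alpha=\mathbb Eb$. In both regimes, the players' average of $g$ is at most $b|y|$. By the Cauchy–Schwarz inequality, the welfare is at most
$$1-\alpha+\zeta\alpha+\tau\sqrt\alpha.\tag{11}$$

Consider the deviation $u=1$ in the local regime, or $u=\operatorname{sign}(y)$ in the closed-loop regime, with $\operatorname{sign}(0)=1$. It earns $g=|y|$ and raises $b$ by at most $1/N$. Its coordination reward is at least $-\zeta b$. Its expected payoff is therefore at least
$$1-\alpha-\frac1N-\zeta\alpha+\frac\tau{\sqrt3}.$$
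Averaging the equilibrium constraints over the players and using (11),
$$\tau\Big(\frac1{\sqrt3}-\sqrt\alpha\Big)\le2\zeta\alpha+\frac1N.$$

If $\alpha\le1/12$, the left side is at least $1/\sqrt{18N}$. For $N\ge72$, this forces $\zeta\alpha\ge1/(17\sqrt N)$. In every case, therefore,
$$\alpha\ge\frac1{17}\min\Big\{1,\frac1{\zeta\sqrt N}\Big\}.$$
Finally, $\zeta\le1/2$ and $\tau\sqrt\alpha\le\alpha/4+\tau^2$ show that (11) is at most $1-\alpha/4+1/N$. This proves the theorem. ∎

## References

- I. Anagnostides, G. Farina, T. Sandholm, and B. H. Zhang. A polynomial-time algorithm for variational inequalities under the Minty condition. Preprint, 2025.
- O. Bonesini, L. Campi, and M. Fischer. Correlated equilibria for mean field games with progressive strategies. *Mathematics of Operations Research*, 2025.
- L. Campi, F. Cannerozzi, and M. Fischer. Coarse correlated equilibria for continuous time mean field games in open loop strategies. *Electronic Journal of Probability*, 2024.
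- L. Campi, F. Cannerozzi, and I. Tzouanas. Optimal coarse correlated equilibria in mean field games: Linear programming and no-regret learning. arXiv:2606.20062, 2026.
- L. Campi and M. Fischer. Correlated equilibria and mean field games: A simple model. *Mathematics of Operations Research*, 2022.
- P. Cardaliaguet, F. Delarue, J.-M. Lasry, and P.-L. Lions. *The Master Equation and the Convergence Problem in Mean Field Games*. Princeton University Press, 2019.
- A. Cecchin, P. Dai Pra, M. Fischer, and G. Pelino. On the convergence problem in mean field games: A two state model without uniqueness. *SIAM Journal on Control and Optimization*, 2019.
- D. Fudenberg, D. Levine, and E. Maskin. The folk theorem with imperfect public information. *Econometrica*, 1994.
- M. Huang, R. P. Malhamé, and P. E. Caines. Large population stochastic dynamic games: Closed-loop McKean–Vlasov systems and the Nash certainty equivalence principle. *Communications in Information and Systems*, 2006.
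- E. Kohlberg and J.-F. Mertens. On the strategic stability of equilibria. *Econometrica*, 1986.
- D. Lacker. On the convergence of closed-loop Nash equilibria to the mean field game limit. *Annals of Applied Probability*, 2020.
- J.-M. Lasry and P.-L. Lions. Mean field games. *Japanese Journal of Mathematics*, 2007.
- W. U. Mondal, V. Aggarwal, and S. V. Ukkusuri. Mean-field approximation of cooperative constrained multi-agent reinforcement learning (CMARL). arXiv:2209.07437, 2022.
- H. Moulin and J.-P. Vial. Strategically zero-sum games: The class of games whose completely mixed equilibria cannot be improved upon. *International Journal of Game Theory*, 1978.
- P. Muller et al. Learning correlated equilibria in mean-field games. arXiv:2208.10138, 2022.
- M. Nutz, J. San Martin, and X. Tan. Convergence to the mean field game limit: A case study. *Annals of Applied Probability*, 2020.
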